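# The Critical Bandwidth of the Schrödinger Bridge over a Compact Connected Lie Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schrödinger bridge on a compact connected Lie group is computed from finitely many Peter–Weyl modes. We determine how many are needed when the diffusion strength $\sigma$ is small. Let $D$ be the diameter, and keep the frequencies up to $\lambda/\sigma^2$. The truncated heat kernel is positive if $\lambda>D$ and changes sign if $\lambda<D$. A suitable filter recovers every bridge with exponentially small error as soon as $\lambda>2D/\pi$, and $2/\pi$ is the best constant valid for all groups. Both the truncation threshold and the filter extend to all closed Riemannian manifolds. For bi-invariant metrics, we identify the critical $\lambda$ with the value of an extremal problem on the maximal torus. It is at least $(\log 4/\pi)D$, with equality exactly when the unit lattice has an orthogonal basis. Equality thus holds for $\mathsf{SO}(n)$, $\mathsf U(n)$ and $\mathsf{Sp}(n)$, where we also find the exact error exponent, and fails for $\mathsf{SU}(n)$, $n\ge3$.

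## I. Introduction

The Schrödinger bridge problem (SBP) asks for the least costly control that carries a diffusion from one probability density to another. Mahmood, Halder and Akhtar [1] solved it for the kinematic equation on a compact connected Lie group $\mathsf G$. Their Sinkhorn recursion contracts Hilbert's projective metric, as in [2], because the heat kernel is positive. To run the recursion on $\mathsf{SO}(3)$, they truncate the Peter–Weyl series of this kernel, and they suggest the same approach for other groups. We ask how many modes such a computation needs, and how the answer depends on the group.

The difficulty is that the recursion is sensitive to the *relative* error in the kernel. Between distant points the heat kernel is exponentially small, so an approximation with tiny uniform error need not even be positive.

Heat kernels were used in Sinkhorn computations in [3], and Chebyshev approximations of them in [4]. Berman [5] obtained nearly linear complexity on the two-sphere with band-limited heat kernels. Houédry et al. [6] note that spherical truncation can produce negative values when the bandwidth is at most of order $1/\sigma$. We show that negative values persist up to order $1/\sigma^2$. We take the worst case over the endpoint densities, as [7] does for the contraction coefficient.

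Extremal band-limited approximations of the Gaussian in $L^1$ are found in [8]. Relative approximation in one variable belongs to the theory of varying weights [9]. The constant $\log4$ for the circle comes from an equilibrium calculation of that classical kind. Our concern is general geometry and higher rank, where this constant no longer gives the answer.

The contributions are the following.

1. For every inner product on the Lie algebra, truncation becomes positive at bandwidth $D/\sigma^2$ (Theorem 1).
2. For every inner product, any bandwidth $\lambda/\sigma^2$ with $\lambda>2D/\pi$ suffices after filtering. The constant $2/\pi$ is sharp (Theorem 2).
3. For bi-invariant metrics, the critical bandwidth has a variational formula that involves only the unit lattice. We prove a sharp lower bound and classify its equality cases (Theorem 3).
4. In the equality cases, we compute the exponential rate of the optimal error (Theorem 4).

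Sec. II collects the results we quote, and Sec. III states the problem. Sec. IV presents the solution, Sec. V gives examples, and Sec. VI concludes. The proofs are deferred to the Appendix.

## II. Preliminaries

Throughout, $h:=\sigma^2$. Terms $o(1)$ refer to $h\to0$ and are uniform in the space variables. Constants $C$ do not depend on $h$ unless so indicated. We write $z=x+iy\in\mathbb C^r$ and $z\cdot z=\sum z_j^2$, and we put $g_h(z):=e^{-z\cdot z/(2h)}$. The Fourier transform is $\hat f(\nu)=\int f(x)e^{-i\nu\cdot x}dx$.

**Heat Kernel.** Let $\mathsf G$ have dimension $n\ge1$, identity $e$ and Haar probability measure $\mu$. An inner product on $\mathfrak g$ defines a left-invariant metric, with diameter $D$. Let $(\psi_j)$ be a real orthonormal basis with $-\Delta_{\mathsf G}\psi_j=\omega_j^2\psi_j$ and $\omega_j\ge0$. For $\operatorname{Re}t>0$, set
$$q_t(R,Q):=\sum_je^{-t\omega_j^2/2}\psi_j(R)\psi_j(Q),\qquad k:=q_h .$$
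Thus $k$ is the kernel of $T_1$, where $T_t=e^{t\sigma^2\Delta_{\mathsf G}/2}$. On any closed connected Riemannian manifold [11, Ch. 5],
$$t\log q_t\to-\tfrac12\operatorname{dist}^2\ \text{ uniformly as }t\downarrow0,\qquad |\operatorname{grad}\log q_t|\le C/t\ \ (0<t\le1).\tag{1}$$
We also use the Weyl bound $\sum_{\omega_j\le s}\psi_j(R)^2\le C(1+s)^n$, and the fact that the kernel of $\cos(s\sqrt{-\Delta_{\mathsf G}})$ is supported in $\{\operatorname{dist}\le|s|\}$ [12].

**Schrödinger System.** Let $K$ be positive and continuous on $\mathsf G\times\mathsf G$, and let $\rho_0,\rho_1$ be positive continuous densities. There is a unique density
$$\Pi_K(R,Q)=\widehat\varphi_0(R)\,K(R,Q)\,\varphi_1(Q)$$
with marginals $\rho_0,\rho_1$, and the Sinkhorn recursion converges to it [2], [5, Sec. 2]. For $K=k$, it is the endpoint density of the bridge, whose control is [1]
$$\Omega(R,t)=\sigma^2\big(R^{-1}\operatorname{grad}\log T_{1-t}\varphi_1\big)^\vee.\tag{2}$$
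Hilbert's projective distance between kernels is $d_H(K,k)=\max\log(K/k)-\min\log(K/k)$.

**Plurisubharmonic (psh) Functions.** A star denotes upper semicontinuous regularization. If a sequence $(u_j)$ of psh functions is locally uniformly bounded above, then $(\limsup u_j)^*$ is psh or identically $-\infty$ [13]. In one variable, it equals $\limsup u_j$ outside a polar set [14, Sec. 3.4]. A polar set contains no line segment.

Hörmander's theorem [15, Thm. 4.4.2] states that, for psh $\Phi$ on $\mathbb C^r$ and a $\bar\partial$-closed $(0,1)$-form $f$, the equation $\bar\partial w=f$ has a solution with
$$\int|w|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi},\tag{3}$$
provided that the right side is finite.

**Unit Lattice.** Suppose that the metric is bi-invariant. Let $\mathfrak t\cong\mathbb R^r$ be the Lie algebra of a maximal torus, and let $\Gamma:=\{H\in\mathfrak t\mid\exp H=e\}$ be the *unit lattice*. Then
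$$c_\Gamma(x):=\tfrac12\min_{\gamma\in\Gamma}|x-\gamma|^2=\tfrac12\operatorname{dist}(\exp x,e)^2,$$
and $D$ is the covering radius of $\Gamma$. By the parallelogram law, $c=c_\Gamma$ satisfies
$$c(x+x')+c(x-x')\le2c(x)+2c(x').\tag{4}$$
We call $\Gamma$ *rectangular* if it has an orthogonal basis. Magazinov [10] proved that the mean of $c_\Gamma$ over $\mathbb R^r/\Gamma$ is at least $D^2/6$, with equality exactly for rectangular lattices.

## III. Problem Formulation

Let $V_L:=\operatorname{span}\{\psi_j\mid\omega_j\le L\}$.

**Definition 1.** A kernel has *bandwidth $L$* if it belongs to $V_L\otimes V_L$. It is a *convolution kernel* if $K(R'R,R'Q)=K(R,Q)$ for all $R'\in\mathsf G$. A *filter* is a convolution kernel of the form $\sum_{\omega_j\le L}m(\omega_j)\psi_j\otimes\psi_j$. The *truncation* $k^L$ is the filter with $m(\omega)=e^{-h\omega^2/2}$.

The error made by running the recursion with a positive kernel $K$ in place of $k$ is
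$$\mathcal E(K):=\sup_{\rho_0,\rho_1}\|\Pi_K-\Pi_k\|_{\rm TV},$$
where the total variation distance is half the $L^1$ distance. Let $E(\sigma,L)$ be the infimum of $\mathcal E(K)$ over all positive kernels of bandwidth $L$. Let $E_{\rm conv}(\sigma,L)$ be the infimum over those that are convolution kernels.

**Problem 1.** Determine the *critical bandwidth*
$$\lambda_*(\mathsf G):=\inf\Big\{\lambda>0\ \Big|\ \lim_{\sigma\to0}E(\sigma,\lambda/\sigma^2)=0\Big\},$$
and compare it with the bandwidth required by truncation.

## IV. The Critical Bandwidth

### A. Preparatory results

We first relate $\mathcal E(K)$ to the logarithmic cross-ratio
$$X_K(R,R';Q,Q'):=\log\frac{K(R,Q)K(R',Q')}{K(R,Q')K(R',Q)}.$$
Part (i) below is a standard stability estimate, cf. [16].

**Lemma 1.** Let $K$ be positive and continuous, and let $h\le1$.

(i) We have $\mathcal E(K)\le d_H(K,k)/4$.

(ii) There are $\varepsilon_0,C>0$, depending only on the metric, such that $\mathcal E(K)\le\varepsilon_0$ implies $\|X_K-X_k\|_\infty\le C\,\mathcal E(K)/h$.

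The next two lemmas give lower bounds on the bandwidth. A *cost* is a bounded Lipschitz function $c:\mathbb R^r\to[0,\infty)$ with $c(0)=0$. Define
$$\Lambda(c):=\inf\big\{\lambda\ge0\mid\text{some psh }u\text{ on }\mathbb C^r\text{ has }u|_{\mathbb R^r}=-c\text{ and }u(x+iy)\le\lambda|y|\big\},$$
$$N_c(\xi):=\frac1\pi\int_{\mathbb R}\frac{c(s\xi)}{s^2}\,ds .$$

**Lemma 2.** Let $c$ be a cost. If $u$ is psh, $u\le\lambda|y|+C$, and $u\le-c$ on $\mathbb R^r$, then
$$u(x+iy)\le\lambda|y|-\frac1\pi\int_{\mathbb R}\frac{c(x+sy)}{1+s^2}\,ds.\tag{5}$$
The right side tends to $-c(x)$ uniformly as $y\to0$. Moreover, $\Lambda(c)\ge N_c(\xi)/|\xi|$ for all $\xi\ne0$.

**Lemma 3.** Let $\mathfrak a\subset\mathfrak g$ be an abelian subalgebra, with a Euclidean norm $|\cdot|$ such that $\|\mathrm{Ad}_RH\|_{\mathfrak g}\le|H|$ for all $R\in\mathsf G$ and $H\in\mathfrak a$. Define the cost
$$c_{\mathfrak a}(H):=\tfrac12\int\operatorname{dist}(\exp(H)R,R)^2\,d\mu(R).$$
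If $\lambda<\Lambda(c_{\mathfrak a})$, then $\liminf_{\sigma\to0}E(\sigma,\lambda/\sigma^2)>0$.

The upper bounds take three steps: we choose a weight, approximate the Gaussian relative to it, and transfer the approximation to $\mathsf G$. For a cost on $\mathbb R$, write $P_yc$ for its Poisson integral at height $y\ge0$. Put $N_c:=N_c(1)$ and $J_c(y):=y^2/2+P_yc(0)$. Note that $P_yc(0)\le N_cy$, and that $P_yc(0)/y\to N_c$ as $y\downarrow0$.

**Lemma 4.** Let $c$ be an even cost on $\mathbb R$ that satisfies (4) and $c(x)\le x^2/2$. For $a\ge N_c$, the function $\Phi_{c,a}(z):=a|y|-P_{|y|}c(x)$ is subharmonic on $\mathbb C$, and
$$\Phi_{c,a}(z)\ge y^2/2-c(x)+a|y|-J_c(|y|).\tag{6}$$

**Lemma 5.** Let $c$ be a cost on $\mathbb R^r$. Let $\Phi$ be psh, with $-C\le\Phi\le\lambda_1|y|+C$ on $\mathbb C^r$ and $\Phi\le-c$ on $\mathbb R^r$. Let $B\subset\mathbb R^r$ be a bounded open set containing $0$. Suppose that
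$$\Phi(x+iy)\ge\tfrac12(|y|^2-|x|^2)+\eta_1\tag{7}$$
for all $x$ and for all $y$ in a neighborhood of $\partial B$. Fix $\lambda>\lambda_1$ and $0<\eta<\eta_1$. For small $h$, there is an entire function $p$, with $\hat p$ supported in $\{|\nu|\le\lambda/h\}$, such that
$$|p(z)-g_h(z)|\le e^{-(c(x)+\eta)/h}(1+|x|)^{-r-1}\qquad(|y|\le h).\tag{8}$$

**Lemma 6.** (i) Let $f$ be even and smooth on $\mathbb R$, with $f^{(l)}\in L^1$ for $0\le l\le2n$. For $h\le1$,
$$\Big|\sum_j\hat f(\omega_j)\psi_j(R)\psi_j(Q)\Big|\le Ch^{-2n}\sum_{l=0}^{2n}\int_{|s|\ge\operatorname{dist}(R,Q)-3h}|f^{(l)}(s)|\,ds.$$

(ii) Let the metric be bi-invariant, and let $p$ be as in Lemma 5 with $c=c_\Gamma$. Then some real convolution kernel of bandwidth $\lambda/h$ satisfies $\|K/k-1\|_\infty\le e^{-(\eta-o(1))/h}$.

(iii) For a bi-invariant metric, $k(\exp z,e)$ is entire in $z$. For bounded $y$,
$$|k(\exp z,e)|\le e^{(|y|^2/2-c_\Gamma(x)+o(1))/h},\qquad k(\exp iy,e)\ge e^{(|y|^2/2-o(1))/h}.$$

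The last lemma is a form of Hopf's boundary lemma. We use it to exclude cancellation at a saddle point.

**Lemma 7.** Let $v$ be subharmonic near $z_0$, with $v(z)\le C|z-z_0|^2$. If $v<0$ on an open half-disc centered at $z_0$, then $v(z_0)<0$.

### B. Arbitrary inner products

**Theorem 1 (Truncation).** Fix $\lambda>0$, and let $L=\lambda/\sigma^2$.

(i) If $\lambda>D$, then $\|k^L/k-1\|_\infty\le e^{-(\lambda^2-D^2-o(1))/(2\sigma^2)}$.

(ii) If $\lambda<D$, then $k^L$ takes negative values for all sufficiently small $\sigma$.

In case (ii), the truncated operator does not preserve the cone on which Hilbert's metric is defined. Changing the retained coefficients lowers the required bandwidth by a universal factor.

**Theorem 2 (Sharp universal bound).** For every compact connected Lie group and every inner product,
$$0<\lambda_*(\mathsf G)\le\frac2\pi D.$$
More precisely, let $\lambda>2D/\pi$ and $0<\eta<\frac12(\lambda-2D/\pi)^2$. For small $\sigma$, some positive filter of bandwidth $\lambda/\sigma^2$ satisfies $d_H(K,k)\le e^{-\eta/\sigma^2}$. The supremum of $\lambda_*/D$ over flat tori of all dimensions equals $2/\pi$.

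**Remark 1.** The proof of Theorem 1 and the construction of this filter do not use the group structure. They apply to every closed connected Riemannian manifold.

### C. Bi-invariant metrics

**Theorem 3 (Variational formula and rigidity).** Let the metric be bi-invariant.

(i) We have $\lambda_*(\mathsf G)=\Lambda(c_\Gamma)$. For $\lambda<\lambda_*$, the error $E(\sigma,\lambda/\sigma^2)$ stays bounded away from zero as $\sigma\to0$. For $\lambda>\lambda_*$, there is $\eta>0$ such that, for small $\sigma$, some positive convolution kernel of bandwidth $\lambda/\sigma^2$ satisfies $d_H(K,k)\le e^{-\eta/\sigma^2}$.

(ii) We have
$$\lambda_*(\mathsf G)\ge\frac{\log4}{\pi}D,$$
with equality if and only if $\Gamma$ is rectangular.

In particular, a group and its maximal torus have the same critical bandwidth. To describe the error in the equality cases, put
$$I(a):=\int_{\log4}^{a}2\operatorname{arccosh}\big(\tfrac12e^{s/2}\big)\,ds\quad(a\ge\log4),\qquad I(a):=0\quad(0\le a\le\log4).$$

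**Theorem 4 (Exact error exponent).** Let the metric be bi-invariant, and let $\Gamma$ have an orthogonal basis of lengths $2\pi b_1,\dots,2\pi b_r$. For $\lambda>\lambda_*=|b|\log4$,
$$\lim_{\sigma\to0}-\sigma^2\log E_{\rm conv}(\sigma,\lambda/\sigma^2)=\mathcal I(\lambda):=\min_{a\in\mathbb R^r_{\ge0},\ |a|=\lambda}\ \sum_{j=1}^rb_j^2\,I(a_j/b_j).$$

The bounds on $d_H$ carry over to the controller.

**Corollary 1.** Let $d_H(K,k)\le\varepsilon$. Compute $\varphi_1$ with the kernel $K$, and apply the feedback (2) starting from $\rho_0$. The terminal density then lies between $e^{-\varepsilon}\rho_1$ and $e^{\varepsilon}\rho_1$. The law of the controlled path is within $5\varepsilon/4$ of the optimal one in total variation.

## V. Examples

### A. SBP on $\mathsf{SO}(n)$, $\mathsf U(n)$ and $\mathsf{Sp}(n)$

With the trace inner products, the eigenangles are orthogonal coordinates on $\mathfrak t$, so $\Gamma$ is rectangular. Normalize these coordinates to be orthonormal. Then $D=\pi\sqrt r$ and $\lambda_*=\sqrt r\log4$, where $r$ is the rank.

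On $\mathsf{SO}(3)$, this is the normalization of [1]. Truncation needs $\ell_{\max}\sim\pi/\sigma^2$, whereas the critical degree is $(\log4)/\sigma^2$. Since $\dim V_L$ grows like $L^3$, the numbers of modes differ asymptotically by the factor $(\pi/\log4)^3\approx11.6$.

### B. SBP on $\mathsf{SU}(n)$

Here $\Gamma$ is a multiple of the root lattice $A_{n-1}$, which is not rectangular for $n\ge3$. Hence $\lambda_*/D>\log4/\pi\approx0.441$.

For $n=3$ the gap can be made explicit. Let the unit vector $\xi$ point to a vertex of the hexagonal Voronoi cell. The function $c_\Gamma(s\xi)$ has period $3D$. Its second derivative is $1$, apart from point masses $-3D/2$ at $s\equiv\pm D \pmod{3D}$. Its Fourier series gives
$$N_{c_\Gamma}(\xi)=-\frac{3D}\pi\sum_{m\ge1}\frac{\cos(2\pi m/3)}m=\frac{3\log3}{2\pi}D.$$
Therefore $0.524\,D<\lambda_*(\mathsf{SU}(3))<0.637\,D$. By Theorem 3(i), the groups $\mathsf{PSU}(3)$ and $\mathsf G_2$ have the same ratio $\lambda_*/D$ as $\mathsf{SU}(3)$.

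## VI. Concluding Remarks

Computing all Schrödinger bridges on a compact connected Lie group requires bandwidth of order $\sigma^{-2}$, and truncation never attains the best constant. For bi-invariant metrics, $\lambda_*/D$ lies between $\log4/\pi$ and $2/\pi$, and neither bound can be improved. Our kernels come from a $\bar\partial$ equation, but minimizing $\|K/k-1\|_\infty$ over the retained coefficients is a semi-infinite linear program whose value obeys the same exponential bounds.

The results are asymptotic and assume exact arithmetic. We have not found a closed form for $\Lambda(c_\Gamma)$ when $\Gamma$ is not rectangular, nor a formula for $\lambda_*$ when the metric is not bi-invariant. The behavior exactly at the thresholds also remains open.

## Appendix

**Proof of Lemma 1.** (i) Let $\tau=\|\Pi_K-\Pi_k\|_{\rm TV}$. The two densities have the same marginals, so the potentials cancel in the first integral below. Pinsker's inequality gives
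$$4\tau^2\le\int(\Pi_K-\Pi_k)\log\frac{\Pi_K}{\Pi_k}=\int(\Pi_K-\Pi_k)\log\frac Kk\le\tau\,d_H(K,k).$$

(ii) Take $R\ne R'$ and $Q\ne Q'$. Let $\rho_0$ and $\rho_1$ converge weakly to the uniform measures on $\{R,R'\}$ and $\{Q,Q'\}$. Each $\Pi_K/K$ is a product measure, with mass between $1/\max K$ and $1/\min K$. Any weak limit of $\Pi_K$ is therefore $K$ times a product measure. Its marginals then force it to give mass $(1+e^{-X_K/2})^{-1}$ to $\{(R,Q),(R',Q')\}$. By lower semicontinuity of total variation,
$$\big|(1+e^{-X_K/2})^{-1}-(1+e^{-X_k/2})^{-1}\big|\le\mathcal E(K).$$
For small $\varepsilon_0$, this gives $|X_K-X_k|\le C\mathcal E(K)$ wherever $|X_k|\le1$.

By (1), a minimizing geodesic from $R$ to $R'$ can be cut into $O(1/h)$ pieces, on each of which $|X_k|\le1$. Both cross-ratios are additive over these pieces, and the claim follows. ∎

**Proof of Lemma 2.** The function $\zeta\mapsto u(x+\zeta y)-\lambda|y|\operatorname{Im}\zeta$ is subharmonic and bounded above on the upper half-plane. The Poisson inequality at $\zeta=i$ gives (5). The uniform convergence holds because $c$ is bounded and Lipschitz.

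Now let $u$ be admissible in the definition of $\Lambda(c)$. For real $\alpha,\beta$ with $\beta\ne0$, (5) gives
$$u((\alpha+i\beta)\xi)\le|\beta|\Big(\lambda|\xi|-\frac1\pi\int\frac{c(s\xi)\,ds}{(s-\alpha)^2+\beta^2}\Big).$$
If $\lambda|\xi|<N_c(\xi)$, Fatou's lemma shows that this is negative for small $\alpha,\beta$. Since $u(0)=0$, that contradicts the sub-mean-value inequality. ∎

**Proof of Lemma 3.** Suppose that positive kernels $K$ of bandwidth $L=\lambda/h$ satisfy $\mathcal E(K)\to0$ along a sequence $h\to0$. We show that $\Lambda(c_{\mathfrak a})\le\lambda$.

Left translations act unitarily on $V_L$. The vector field that generates translation by $\exp(sH)$ has length at most $|H|$. Also, $\|\operatorname{grad}f\|_2\le L\|f\|_2$ for $f\in V_L$. Hence $H\mapsto f(\exp(H)R)$ is a finite combination of exponentials $e^{i\nu\cdot H}$ with $|\nu|\le L$. Extending these holomorphically, define
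$$u_h(z):=\frac h2\int\log\Big|\frac{K(\exp(z)R,R)\,K(R,\exp(z)R)}{K(R,R)^2}\Big|\,d\mu(R).$$
This function is psh, and $u_h\le\lambda|y|+C_h$. For real $x$, the invariance of $\mu$ gives
$$u_h(x)=-\frac h2\int X_K(R,\exp(x)R;R,\exp(x)R)\,d\mu(R).$$
By Lemma 1(ii) and (1), $u_h\to-c_{\mathfrak a}$ uniformly on $\mathfrak a$. So $u_h$ satisfies (5) up to $o(1)$.

The right side of (5) is continuous, so $u=(\limsup u_h)^*$ satisfies (5). Thus $u$ is psh, equals $-c_{\mathfrak a}$ on $\mathfrak a$, and is at most $\lambda|y|$. ∎

**Proof of Lemma 4.** Integrating (4) against the Poisson kernel gives $P_yc(x)\le c(x)+P_yc(0)$, which is (6).

The function $\Phi_{c,a}$ is continuous, and it is harmonic off $\mathbb R$. It is at least $-c(x)+(a-N_c)|y|$. By (4), its mean over the circle of radius $s$ about $x_0\in\mathbb R$ is at least
$$-c(x_0)-s^2/4+2(a-N_c)s/\pi.$$
This proves subharmonicity for $a>N_c$. The case $a=N_c$ follows by taking a limit. ∎

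**Proof of Lemma 5.** Choose a compactly supported smooth cutoff $\chi=\chi_1(x)\chi_2(y)$ as follows. Let $\chi_2=1$ near $0$, with $\nabla\chi_2$ supported in the given neighborhood of $\partial B$. Let $\chi_1=1$ for $|x|\le M$. As $\Phi\ge-C$, we can take $M$ so large that (7) holds on $\operatorname{supp}\bar\partial\chi$ and $M^2/2>\sup c+\eta_1+1$.

Put
$$Z(z):=\prod_{j=1}^r\Big(\frac{\sin\alpha z_j}{\alpha z_j}\Big)^{r+3},$$
with $\alpha>0$ so small that $Z\ne0$ on $\operatorname{supp}\chi$. By (3) and (7), there is $w$ with
$$\bar\partial w=\frac{g_h}{Z}\bar\partial\chi,\qquad\int|w|^2e^{-2\Phi/h}(1+|z|^2)^{-2}\le Ce^{-2\eta_1/h}.$$
Then $p:=\chi g_h-Zw$ is entire. The mean-value inequality on unit balls gives $|p|\le C_h(1+|z|)^2e^{(\lambda_1/h+C)|y|}$. The Paley–Wiener–Schwartz theorem gives the claim about $\hat p$.

For $|y|\le h$, apply the mean-value inequality to the entire function $p-g_h=(\chi-1)g_h-Zw$ on the ball of radius $h$ about $z$. On this ball, the first term vanishes where the real part has norm at most $M$. It is therefore bounded by $Ce^{-(c(x)+\eta_1)/h}(1+|x|)^{-r-1}$. On the same ball, $|Z|\le C(1+|x|)^{-r-3}$, and $\Phi\le-c(x)+o(1)$ by Lemma 2. Hence
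$$|p(z)-g_h(z)|\le Ch^{-r}e^{-(c(x)+\eta_1-o(1))/h}(1+|x|)^{-r-1},$$
which implies (8). ∎

**Proof of Lemma 6.** (i) We use the method of [12]. Let $d=\operatorname{dist}(R,Q)$. If $d\le3h$, put $\chi=1$. Otherwise, take an even cutoff $\chi$ with $|\chi^{(l)}|\le Ch^{-l}$ that vanishes for $|s|\le d-2h$ and equals $1$ for $|s|\ge d-h$.

By finite propagation speed, replacing $f$ by $\chi f$ does not change the sum at $(R,Q)$. Now combine the Weyl bound with
$$|\widehat{\chi f}(\omega)|\le C(1+\omega)^{-2n}\sum_{l\le2n}\|(\chi f)^{(l)}\|_1.$$

(ii) Averaging over the Weyl group, we may take $p$ to be Weyl invariant. Let $\varrho$ be half the sum of the positive roots. Let $\chi_m$ and $d_m$ be the character and the dimension of the representation of highest weight $m$. The eigenvalue of $\chi_m$ is $|m+\varrho|^2-|\varrho|^2$. For $f\in\{p,g_h\}$, put
$$\kappa_f:=e^{h|\varrho|^2/2}(2\pi h)^{-r/2}\sum_m\hat f(m+\varrho)\,d_m\chi_m.$$
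Then $\kappa_{g_h}=k(\cdot,e)$, and $K(R,Q):=\operatorname{Re}\kappa_p(Q^{-1}R)$ has bandwidth $\lambda/h$.

As for the heat kernel in [17], Weyl's character and dimension formulas and Poisson summation give
$$\kappa_f(\exp z)\prod_{\alpha>0}\sin\frac{\alpha\cdot z}2=A_h\prod_{\alpha>0}(\alpha\cdot\partial)\sum_{\gamma\in\Gamma}e^{-i\varrho\cdot\gamma}f(z+\gamma),\tag{9}$$
where $A_h=O(h^{-r/2})$ does not depend on $f$. Subtract the two instances of (9). By (8), Cauchy's estimates and the Lipschitz property of $c_\Gamma$, the resulting right side is at most $e^{-(c_\Gamma(x)+\eta-o(1))/h}$ for $|y|\le h/2$.

It remains to divide by the sines. Fix a unit vector $\xi$ orthogonal to no root. For small $h$, each function $\zeta\mapsto\sin(\alpha\cdot(x+\zeta\xi)/2)$ has at most one zero in $|\zeta|\le h$. Hence there is a circle about $0$, of radius between $h/8$ and $h/4$, on which all these functions have modulus at least $h/C$. The maximum principle gives
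$$|(\kappa_p-\kappa_{g_h})(\exp x)|\le e^{-(c_\Gamma(x)+\eta-o(1))/h}.$$
Both functions are central, so (1) finishes the proof.

(iii) We have $\sum_\gamma|g_h(z+\gamma)|\le Ce^{(|y|^2/2-c_\Gamma(x))/h}$. Applying the same Cauchy and division estimates to (9), with $f=g_h$ and around the complex point $z$, gives the upper bound.

At $z=iy$, each $\chi_m$ is a sum of positive terms $e^{-\nu\cdot y}$ over its weights $\nu$. Choose a weight $\nu$ of the maximal torus within $O(1)$ of $-y/h$, and let $m$ be the dominant element of its orbit. This single term contributes at least $e^{|y|^2/(2h)-O(1)}$. ∎

**Proof of Lemma 7.** Choose a closed disc $\mathcal B$ that has $z_0$ on its boundary and otherwise lies in the half-disc. Then $v\le0$ on $\mathcal B$, and $v$ has a negative maximum on the concentric disc of half the radius. Comparison with a logarithm on the annulus gives $v(z)\le-m\operatorname{dist}(z,\partial\mathcal B)$ there, for some $m>0$.

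For small $s$, a third of the circle $|z-z_0|=s$ lies in $\mathcal B$ at distance at least $s/4$ from $\partial\mathcal B$. Thus $v(z_0)\le-ms/12+Cs^2<0$. ∎

**Proof of Theorem 1.** For $R,Q\in\mathsf G$, define
$$A_h(z):=\sum_{\omega_j\le L}e^{zh(L^2-\omega_j^2)/2}\psi_j(R)\psi_j(Q),\qquad z\in\mathbb C.$$
For $\operatorname{Re}z>0$, let $B_h(z)$ be the same sum over $\omega_j>L$. In that sum, $h(\omega_j^2-L^2)/2\ge\lambda(\omega_j-L)$. The Weyl bound therefore gives
$$|A_h(z)|\le Ch^{-n}e^{\lambda^2(\operatorname{Re}z)^+/(2h)},\qquad|B_h(z)|\le Ch^{-n},\tag{10}$$
the second estimate holding locally uniformly. Since $k-k^L=e^{-\lambda^2/(2h)}B_h(1)$, part (i) follows from (1).

For (ii), suppose that $k^L\ge0$ along a sequence $h\to0$. Fix $R,Q$ at distance $D$. Along this sequence, put $v:=\limsup h\log|A_h|$. We obtain a contradiction with Lemma 7 at $z_0:=iD/\lambda$.

*Step 1: the behavior near $z_0$.* For $\operatorname{Re}z>0$, write
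$$A_h+B_h=e^{S/h}F_h,\qquad S(z):=\tfrac12\Big(\lambda^2z-\frac{D^2}z\Big),\qquad F_h(z):=e^{D^2/(2zh)}q_{zh}(R,Q).$$
Lemma 6(i), with $f(s)=(2\pi zh)^{-1/2}e^{-s^2/(2zh)}$, gives $h\log|F_h|\le o(1)$ locally uniformly. Together with (10), this shows that
$$v^*\le0\ \text{ for }\operatorname{Re}z\le0,\qquad v^*\le(\operatorname{Re}S)^+\ \text{ for }\operatorname{Re}z>0.\tag{11}$$
Here $\operatorname{Re}S=\frac12(\operatorname{Re}z)(\lambda^2-D^2/|z|^2)$. The majorant in (11) is thus continuous, and it is $O(|z-z_0|^2)$ near $z_0$.

By (1), $h\log F_h(1)\to0$. The maximum principle gives $(\limsup h\log|F_h|)^*\equiv0$, so $\limsup h\log|F_h|=0$ outside a polar set. At each such point with $\operatorname{Re}S>0$, (10) gives $v=\operatorname{Re}S$. These points accumulate at $z_0$, so $v^*(z_0)\ge0$.

*Step 2: the use of positivity.* For real $z>1$,
$$e^{-\lambda^2z/(2h)}A_h(z)=\int q_{(z-1)h}(R,R')\,k^L(R',Q)\,d\mu(R').$$
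Let $1<z<z':=D/\lambda$. By (1), $q_{(z-1)h}\le e^{o(1)/h}q_{(z'-1)h}$. Since $k^L\ge0$, it follows that
$$v(z)\le v(z')-\lambda^2(z'-z)/2<0.$$
An interval is not polar, so $v^*<0$ at some point of $(1,z')$.

By (11), $v^*\le0$ on the connected open set $\{\operatorname{Re}z<0\}\cup\{|z|<z'\}$. The maximum principle makes $v^*$ negative throughout this set. Lemma 7 now gives $v^*(z_0)<0$, contradicting Step 1. ∎

**Proof of Theorem 2.** *Positivity.* Apply Lemma 3 to any line $\mathfrak a\subset\mathfrak g$, with a sufficiently large norm. Since $c_{\mathfrak a}\not\equiv0$, Lemma 2 gives $\lambda_*\ge\Lambda(c_{\mathfrak a})>0$.

*The filter.* Let $c(s):=\frac12\min(s^2,D^2)$. This cost satisfies (4), since the right side of (4) is at least $D^2$ unless $|x|,|x'|\le D$. Direct integration gives $N_c=2D/\pi$.

Take $N_c<\lambda_1<\lambda$, and put $y_1:=\lambda_1-N_c$. By (6),
$$\Phi_{c,\lambda_1}\ge\tfrac12(y^2-x^2)+y_1|y|-\tfrac12y^2.$$
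So Lemma 5 applies with $B=(-y_1,y_1)$. For $\lambda_1$ close to $\lambda$, it gives $p$ satisfying (8) with some exponent $\eta'>\eta$. By symmetrizing, we may take $p$ to be even and real on $\mathbb R$.

Let $K$ be the filter with $m=(2\pi h)^{-1/2}\hat p$. The same formula with $g_h$ in place of $p$ gives $k$. Apply Lemma 6(i) to $p-g_h$, bounding its derivatives by (8) and Cauchy's estimates. Since all distances are at most $D$, we obtain
$$|K-k|\le e^{-(\operatorname{dist}^2/2+\eta'-o(1))/h}.$$
By (1), $K>0$ and $d_H(K,k)\le e^{-\eta/h}$ for small $h$. Lemma 1(i) gives $\lambda_*\le2D/\pi$.

*Sharpness.* Let $\Gamma\subset\mathbb R^r$ be a Haar–Siegel random lattice whose covolume is the volume of the unit ball. By [18, Cor. 1.4], its covering density is at most $Cr^3$ with probability tending to one as $r\to\infty$. On this event, which we call $\mathcal A_r$, we have $D\le(Cr^3)^{1/r}$.

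Fix $0<\theta<1$ and a unit vector $\xi$. By Siegel's mean value theorem [19], any given ball of radius $\theta$ contains $\theta^r$ nonzero lattice points on average. Hence, for each $s$, the inequality $c_\Gamma(s\xi)\ge\frac12\min(s^2,\theta^2)$ fails with probability at most $\theta^r$. Integrating in $s$,
$$\mathbb E\big[\mathbf 1_{\mathcal A_r}N_{c_\Gamma}(\xi)\big]\ge\big(\mathbb P(\mathcal A_r)-\theta^r\big)\frac{2\theta}\pi.$$
Lemmas 2 and 3 give $\lambda_*(\mathbb R^r/\Gamma)\ge N_{c_\Gamma}(\xi)$. Let $r\to\infty$, and then let $\theta\to1$. ∎

**Proof of Theorem 3(i).** Write $c=c_\Gamma$. Lemma 3 with $\mathfrak a=\mathfrak t$ handles $\lambda<\Lambda(c)$.

For $\lambda>\Lambda(c)$, choose $\lambda_0<\lambda_1<\lambda$ and a psh function $u\le\lambda_0|y|$ with $u=-c$ on $\mathbb R^r$. Replacing $u$ by $\max(u(z),u(\bar z))$, we may assume that it is even in $y$. By Lemmas 6(ii) and 1(i), it suffices to build a weight $\Phi$ for Lemma 5 with $\eta_1>0$.

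*Step 1: dilation.* The psh function $U:=u+\frac12\operatorname{Re}(z\cdot z)$ satisfies
$$U(x)=\max_{\gamma\in\Gamma}\big(x\cdot\gamma-\tfrac12|\gamma|^2\big)\ge0.$$
For $0<\varepsilon<1$, put $\tau:=\varepsilon\min\{1,\frac12\min_{\gamma\ne0}|\gamma|\}$. Define the psh functions
$$F_0(z):=(1+\varepsilon)\,U\Big(\frac z{1+\varepsilon}\Big),\qquad F(z):=\max_{s\in\mathbb R^r,\ |s|\le\tau}F_0(z+s),$$
$$\Phi_1:=F-\tfrac12\operatorname{Re}(z\cdot z)+\varepsilon|y|.$$
On $\mathbb R^r$, we have $F_0(x+s)=\max_\gamma\big((x+s)\cdot\gamma-\frac{1+\varepsilon}2|\gamma|^2\big)$ and $s\cdot\gamma\le\varepsilon|\gamma|^2/2$. So $F\le U$ and $\Phi_1\le-c$ there. From $|x+s|^2/(1+\varepsilon)\le|x|^2+|s|^2/\varepsilon$, we also get
$$\Phi_1\le(\lambda_0+\varepsilon)|y|+\tfrac\varepsilon2(1+|y|^2).$$

*Step 2: gluing.* Let $\Phi_2:=\lambda_1|y|-D^2/2$. Choose $Y$ with $(\lambda_1-\lambda_0)Y>D^2/2+1$. Then fix $\varepsilon$ so small that $\Phi_1<\Phi_2$ for $Y\le|y|\le Y+1$.

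Put $\Phi:=\max(\Phi_1,\Phi_2)$ for $|y|<Y+1$, and $\Phi:=\Phi_2$ for $|y|>Y$. This function is psh. It satisfies $-D^2/2\le\Phi\le\lambda_1|y|+C$, and $\Phi\le-c$ on $\mathbb R^r$.

*Step 3: verification of (7).* If $|x|\ge D+2$ and $|y|\le1$, then $\Phi_2$ gives (7) with $\eta_1=1$.

Now let $|x|\le D+2$ and $0<|y|\le\tau/2$. Let $M>0$ be an upper bound for $F_0$ on $\{|z|\le D+4\}$. Consider the subharmonic function
$$\zeta\mapsto F_0(x+\zeta y/|y|)-2M\tau^{-2}\operatorname{Re}(\zeta^2)$$
on the rectangle $|\operatorname{Re}\zeta|\le\tau$, $|\operatorname{Im}\zeta|\le|y|$. It is nonnegative at $0$ and negative on the vertical sides. It is therefore nonnegative somewhere on a horizontal side.

As $F_0$ is even in $y$, this gives $F(x+iy)\ge-2M\tau^{-2}|y|^2$. For small $|y|$, uniformly in $x$, we conclude that
$$\Phi-\tfrac12(|y|^2-|x|^2)\ge\varepsilon|y|/2.$$
Hence (7) holds with some $\eta_1>0$ when $B$ is a small ball. ∎

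**Proof of Theorem 3(ii).** Write $c=c_\Gamma$ and $N=N_c$. Let $\mathcal V$ be the Voronoi cell of $0$, and choose $a\in\mathcal V$ with $|a|=D$.

*Step 1: the inequality.* By (4),
$$W(x):=c(x)+c(x+a)-\tfrac12c(2x+a)-\tfrac14D^2\ge0.$$
Averaging $W$ over the torus gives Magazinov's inequality [10]. We integrate it along a ray instead. Put $f(s):=c(sa)$, so that $f(s)=s^2D^2/2$ for $|s|\le1$. Changing variables in each term, we find
$$\int_0^\infty\frac{W(sa)}{(1+s)^2}ds=\int_0^1\frac{f(s)}{(1+s)^2}ds+\int_1^\infty\frac{f(s)}{s^2}ds-\frac{D^2}4=\frac\pi2N(a)-D^2\log2.\tag{12}$$
By Lemma 2, $\Lambda(c)\ge N(a)/D\ge(\log4/\pi)D$.

*Step 2: rectangular lattices.* Suppose that $c(x)=\sum_jc_j(x_j)$, where $c_j(s)=\frac12\operatorname{dist}(s,2\pi b_j\mathbb Z)^2$. Then $D=\pi|b|$. The Fourier series
$$\tfrac12\operatorname{dist}(s,2\pi\mathbb Z)^2=\frac{\pi^2}6+2\sum_{m\ge1}\frac{(-1)^m\cos ms}{m^2}$$
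gives
$$J_{c_j}'(y)=2b_j\log\Big(2\cosh\frac y{2b_j}\Big),\qquad N_{c_j}=b_j\log4.\tag{13}$$
By Lemma 4, $\sum_j\Phi_{c_j,N_{c_j}}(z_j)$ is psh. It equals $-c$ on $\mathbb R^r$ and is at most $(\log4)|b||y|$. So equality holds.

For the rest of the proof, assume conversely that $\Lambda(c)=(\log4/\pi)D$. Then (12) and Lemma 2 give
$$W(sa)=0\ \ (s\ge0),\qquad N(\xi)\le N(a)|\xi|/D\ \ (\xi\in\mathbb R^r).\tag{14}$$

*Step 3: $2a\in\Gamma$.* Put $F(s):=f(1+s)-(1+s^2)D^2/2$. For $s\in[0,1]$, the identity $W(sa)=0$ reads $F(2s)=2F(s)$. Locally, $F$ is a minimum of finitely many affine functions, and $F(0)=0$. So $F$ is linear just to the right of $0$, and hence $F(s)=-\beta s$ on $[0,2]$.

Now $f(2)=D^2-\beta\ge0$ and $f(3)=\frac52D^2-2\beta\le\frac12D^2$. Thus $\beta=D^2$ and $f(2)=0$.

*Step 4: averaging along $a$.* Define
$$m(x):=\frac12\int_0^2c(x+sa)\,ds-\frac{D^2}6.$$
This function is even, bounded and invariant along $a$, and $m(0)=0$. Averaging $W\ge0$ along $a$ gives $m(x)\ge m(2x)/4$. By iteration, $m\ge0$.

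*Step 5: tilting the line.* Fix $\zeta\perp a$. Put $\delta(s,v):=c(sa+v\zeta)+c(sa-v\zeta)-2c(sa)$, and
$$S_\varepsilon:=\frac{N(a+\varepsilon\zeta)+N(a-\varepsilon\zeta)-2N(a)}\varepsilon=\frac2{\pi\varepsilon}\int_0^\infty\frac{\delta(s,\varepsilon s)}{s^2}ds.$$
By (14), $\limsup_{\varepsilon\downarrow0}S_\varepsilon\le0$. Fix $v_0>0$, and split the integral at $s=v_0/\varepsilon$.

The function $\delta$ is bounded, Lipschitz and $2$-periodic in $s$. After the substitution $v=\varepsilon s$, periodic averaging shows that the outer part of $S_\varepsilon$ tends to $\frac4\pi\int_{v_0}^\infty m(v\zeta)v^{-2}dv$.

For the inner part, note that $c$ is a convex quadratic on $\mathcal V$. The convex set $\mathcal V$ contains $\pm a$ and a ball about $0$. Hence $\delta(s,v)\ge0$ unless $s$ is within $Cv$ of an odd integer, and $\delta(s,v)\ge-Cv$ always. So $\delta(s,\varepsilon s)$ can be negative only on intervals of length $O(\varepsilon j)$ about the odd integers $j$, where it is at least $-O(\varepsilon j)$. Each interval contributes at least $-O(\varepsilon)$ to $S_\varepsilon$, and there are $O(v_0/\varepsilon)$ of them. Therefore
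$$\int_{v_0}^\infty m(v\zeta)\,v^{-2}dv\le Cv_0,$$
with $C$ independent of $v_0$.

Let $v_0\to0$. Since $m\ge0$, it vanishes on $a^\perp$, and hence everywhere. The mean of $c$ is then $D^2/6$, so $\Gamma$ is rectangular by [10]. ∎

**Proof of Theorem 4.** Use the costs $c_j$ from (13). By that formula,
$$I_j(a):=\sup_{y\ge0}\big(ay-J_{c_j}(y)\big)=b_j^2I(a/b_j).$$

*Upper bound on the error.* Let $\lambda_*<\lambda_1<\lambda$. Let $\Phi$ be the maximum of $\sum_j\Phi_{c_j,a_j}(z_j)$ over all $a$ with $|a|=\lambda_1$ and $a_j\ge N_{c_j}$. Let
$$B:=\Big\{y\ \Big|\ \sum_jJ_{c_j}'(|y_j|)^2<\lambda_1^2\Big\}.$$
By (13), $B$ is bounded and open, and it contains $0$.

For $y\in\partial B$, choose $a_j=J_{c_j}'(|y_j|)$. Then (6) gives (7) with the constant $\sum_jI_j(a_j)\ge\mathcal I(\lambda_1)$. By continuity, any smaller constant works near $\partial B$. Apply Lemmas 5, 6(ii) and 1(i), and let $\lambda_1\uparrow\lambda$. This gives $\liminf(-h\log E_{\rm conv})\ge\mathcal I(\lambda)$.

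*Lower bound on the error.* Let $a$ attain $\mathcal I(\lambda)$. Put
$$\xi:=a/\lambda,\qquad c(s):=c_\Gamma(s\xi),\qquad\beta(y):=\lambda y-J_c(y)=\sum_j\big(a_jy\xi_j-J_{c_j}(y\xi_j)\big).$$
Then $\beta\le\mathcal I(\lambda)$, $\beta'(0+)>0$, and $\beta(y)\to-\infty$ as $y\to\infty$. Let $y_0>0$ be the largest maximizer of $\beta$.

Suppose that, along a sequence $h\to0$, positive convolution kernels of bandwidth $\lambda/h$ satisfy $\mathcal E(K)\le e^{-\eta/h}$ with $\eta>\beta(y_0)$. Scale $K$ so that $\log(K/k)$ has mean zero. The average of $X_K-X_k$ over $R',Q'$ is then $\log(K/k)$. Lemma 1(ii) gives $\|K/k-1\|_\infty\le e^{-(\eta-o(1))/h}$.

Put $f(\zeta):=k(\exp\zeta\xi,e)$ and $p(\zeta):=K(\exp\zeta\xi,e)$. Let $\Theta$ be holomorphic on the upper half-plane, with $\operatorname{Re}\Theta=\Phi_{c,\lambda}$. It extends continuously to $\mathbb R$ because $c$ is Lipschitz. Define $G_h(\zeta):=f(\zeta)e^{-\Theta(\zeta)/h}/(\zeta+i)$. For bounded $y\ge0$, Lemma 6(iii) and (6) give
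$$|G_h(x+iy)|\le\frac{e^{-(\beta(y)-o(1))/h}}{1+|x|},\qquad|G_h(iy)|\ge e^{-(\beta(y)+o(1))/h}.\tag{15}$$
The integral
$$H_h(z):=\int_{\mathbb R+iy}\frac{G_h(\zeta)}{\zeta-z}\,d\zeta\qquad(y\ge0,\ y>\operatorname{Im}z)$$
does not depend on $y$, and so defines an entire function. Put $v:=\beta(y_0)+(\limsup h\log|H_h|)^*$. We check three properties of $v$.

First, choosing the contour and using (15) gives $v(z)\le\beta(y_0)-\beta(\max\{y_0,\operatorname{Im}z\})$. Thus $v\le0$ for $\operatorname{Im}z<y_0$, and $v\le C|z-iy_0|^2$ near $iy_0$.

Second, let $\operatorname{Im}z<0$, and integrate over $\mathbb R$. As in the proof of Lemma 3, the frequencies of $p$ are at most $\lambda/h$. So $pe^{-\Theta/h}$ is bounded on the upper half-plane, and Cauchy's theorem lets us replace $f$ by $f-p$. This gives $v\le\beta(y_0)-\eta<0$ on the lower half-plane. By the maximum principle, $v<0$ whenever $\operatorname{Im}z<y_0$.

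Third, for $y>y_0$, the value $H_h(iy)$ differs from the integral over $\mathbb R+iy_0$ by the residue term $2\pi iG_h(iy)$, up to sign. This term dominates by (15), so $v(iy)\ge\beta(y_0)-\beta(y)>0$. Upper semicontinuity gives $v(iy_0)\ge0$.

These three properties contradict Lemma 7. Hence $\limsup(-h\log E_{\rm conv})\le\beta(y_0)\le\mathcal I(\lambda)$. ∎

**Proof of Corollary 1.** The feedback (2) defines a Doob transform of Brownian motion, with endpoint density
$$\Pi'(R,Q)=\rho_0(R)\,k(R,Q)\,\varphi_1(Q)/(T_1\varphi_1)(R).$$
The density $\Pi_K$ is given by the same formula, with $K$ replacing $k$ in both the numerator and the denominator. Hence $|\log(\Pi'/\Pi_K)|\le\varepsilon$. This gives the bound on the terminal density, and also $\|\Pi'-\Pi_K\|_{\rm TV}\le\varepsilon$.

The controlled and the optimal path laws are mixtures of the same Brownian bridges. Their distance is therefore $\|\Pi'-\Pi_k\|_{\rm TV}$, which is at most $5\varepsilon/4$ by Lemma 1(i). ∎
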